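\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\relu}{\mathrm{ReLU}}

\begin{document}
\title{Collusion-Free Teaching and One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the teaching model of Goldman and Mathias, a teacher chooses examples of a concept, an adversary adds further correct examples, and the learner must identify the concept exactly. Every Boolean circuit can be taught with polynomially many examples to a learner with unlimited time. We prove that, if one-way functions exist, this is impossible for a polynomial-time learner, whatever hypotheses it uses and however powerful the teacher is. The teacher must reveal almost {\em half} of the truth table, and half suffices for any function. Assuming local pseudorandom generators, efficient teaching also fails for depth-three circuits, for ReLU networks with two hidden layers, and for conjunctions of two ordered decision diagrams. In the other direction, with shared random bits, circuits of size $s$ can be taught with $\poly(s)/\delta$ examples when the adversary must leave out a fraction $\delta$ of the domain. This leads to a characterisation: infinitely-often one-way functions exist {\em if and only if} some samplable distribution of circuits is hard to teach.
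\end{abstract}

\section{Introduction}

Suppose that a {\em teacher} knows a Boolean circuit and wants a {\em learner} to compute the same function, but can only communicate through labelled examples. To keep the two from simply agreeing on a code, Goldman and Mathias \cite{GM} let an {\em adversary} add correctly labelled examples before the learner sees the sample. The learner has to succeed regardless. This is the usual criterion for collusion-free teaching \cite{KSZ}, and it also underlies the characteristic samples of grammatical inference \cite{Gold,dlH}.

Without a bound on time, the halving algorithm \cite{Littlestone} shows that any circuit can be taught with no more examples than there are bits in its description. With such a bound, Goldman and Mathias proved that a class is teachable whenever it has a deterministic polynomial-time query learner. This does not cover circuits, which are hard to learn under cryptographic assumptions \cite{GGM,KV,AK}. Mathias \cite{Mathias} taught DNF formulas by making the model interactive.

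The known negative results do not decide the case of circuits either. Some concern automata and grammars whose distinguishing examples are too long \cite{dlH,AFS}. Some require the examples to exclude every other concept \cite{GK,BF}. Others show that it is hard for the {\em teacher} to find a small teaching set \cite{GK,Servedio,KSZ}. To our knowledge, two questions have remained open since the model was introduced: (1) {\em Can Boolean circuits be taught with polynomially many examples to a polynomial-time learner?} and (2) {\em If they cannot, which kind of computational hardness is responsible?}

Our first results answer question (1) in the negative. If one-way functions exist, there are circuits of size $2^{\varepsilon n}$ on $n$ variables for which an efficient learner needs almost $2^{n-1}$ examples (Theorem \ref{th:circuits}). This matches the cost of teaching an arbitrary truth table. Under a standard assumption on local pseudorandom generators, even shallow circuits and networks cannot be taught (Theorem \ref{th:shallow}). The teacher may be computationally unbounded, and the learner may output any efficiently evaluable hypothesis.

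To see the difficulty, take a pseudorandom function as the concept. The usual hardness proofs simulate the learner's source of information without knowing the key. A teacher cannot be simulated like this, since it knows the key and may encode it in the choice of examples. We therefore let the adversary add {\em almost the whole domain}. The resulting sample contains the teacher's examples with good probability, although we never find out which they are. The learner must then predict the few missing labels. This is a computational version of the counting argument of Kirkpatrick, Simon and Zilles \cite{KSZ} for the class of all functions.

Our remaining results address question (2). If a fraction $\delta$ of the domain stays out of the sample, and teacher and learner share random bits, then $\poly(s)/\delta$ examples teach any circuit of size $s$ (Theorem \ref{th:delta}). Thus the only obstacle is a nearly complete truth table, and on such an input the learner has time to invert a function of the whole table. We deduce that hardness of teaching on average is equivalent to the existence of infinitely-often one-way functions (Theorem \ref{th:equiv}).

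\section{Notation and background}

Let $X_n=\{0,1\}^n$, ordered lexicographically. A {\em concept} is a function $f:X_n\to\{0,1\}$. For $S\subseteq X_n$, the {\em sample} $f|_S$ is the sorted list of pairs $\langle x,f(x)\rangle$ with $x\in S$. The size $s$ of a representation always counts its variables, so $n\le s$. We describe circuits with $n$ inputs and size at most $s$ by strings of a fixed length $\ell=O(s\log s)$, with $\ell\geq n$. Every $c\in\{0,1\}^\ell$ describes some such circuit, whose function is $f_c$. Logarithms are binary.

A {\em learner} $L$ receives $1^n$, $1^s$ and a sample, and outputs a circuit. Any hypothesis that can be evaluated in polynomial time can be converted into a circuit, so this is no restriction. The learner also has random access to a string $\rho$ of uniform bits, which is known to the teacher and the adversary. It is {\em efficient} if it runs in time $\poly(s,|S|)$. By adding a clock, we assume that this bound holds on all inputs.

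\begin{definition}\label{def:teach}
Fix $L$, $\rho$ and $s$. A set $T\subseteq X_n$ is a {\em teaching set} for $f$ if, for every $S$ with $T\subseteq S\subseteq X_n$, the output of $L$ on $f|_S$ computes $f$. We write $\TD_L(f)$ for the least cardinality of a teaching set, or $\infty$ if there is none.

A class is {\em efficiently teachable} if there are an efficient learner $L$ and a polynomial $p$ such that $\Pr_\rho[\TD_L(f)\le p(s)]\ge 2/3$ for every $s$ and every $f$ with a representation of size at most $s$ in the class.
\end{definition}

For a learner that ignores $\rho$, this is the semi-polynomial teachability of \cite{GM}, with the size bound given to the learner. Providing $s$ and $\rho$ only strengthens our lower bounds.

One source of teaching sets will be used repeatedly. Suppose that an algorithm goes through $X_n$ and predicts each label from the earlier ones. A learner can run it, replacing the prediction by the true label whenever the point is in the sample. The points on which the algorithm errs then form a teaching set.

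A polynomial-time function is {\em one-way} if no probabilistic polynomial-time algorithm finds a preimage of its value on a uniform $m$-bit input with probability $1/\poly(m)$ for infinitely many $m$. It is {\em infinitely-often one-way} if no such algorithm does so for all large $m$. We use two classical facts.

\begin{description}
\item[(F1)] If one-way functions exist, there is a polynomial-time computable family $F_z:\{0,1\}^\lambda\to\{0,1\}$, with $z\in\{0,1\}^\lambda$, that is {\em pseudorandom}: every probabilistic polynomial-time oracle algorithm distinguishes $F_z$, for uniform $z$, from a random function with only negligible advantage \cite{HILL,GGM}. Starting from an infinitely-often one-way function, the same construction gives a family against which no such algorithm has advantage $1/10$ for all large $\lambda$.
\item[(F2)] If infinitely-often one-way functions do not exist, every polynomial-time function has a probabilistic polynomial-time inverter that fails with probability at most $1/(32m)$ on the value of a uniform $m$-bit input, for every $m$. This is hardness amplification \cite{Yao}, with finitely many lengths handled by exhaustive search.
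\end{description}

\section{Erasures and pseudorandom concepts}

We start with a baseline that uses no structure of the concept. It is the scheme of \cite{KSZ} for the class of all functions.

\begin{proposition}\label{prop:half}
There is a deterministic efficient learner for which every concept on $X_n$ has a teaching set of cardinality $2^{n-1}$.
\end{proposition}
\begin{proof}
Split $X_n$ into pairs $\{x0,x1\}$. The teacher chooses $x0$ if the two labels are equal, and $x1$ otherwise. If the learner sees only $x0$, it copies the label to $x1$. If it sees only $x1$, it gives $x0$ the opposite label. When the sample meets every pair, it has at least $2^{n-1}$ points, so there is time to write down the truth table. On any other sample the learner outputs a constant. \qed
\end{proof}

We now show that doing noticeably better than this breaks pseudorandomness. Let $D\subseteq X_n$ have $N$ points. For $y\in\{0,1\}^D$, let $f^y$ be the concept that equals $y$ on $D$ and $0$ elsewhere.

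\begin{definition}
Fix an efficient learner $L$, a size bound $s$ and an integer $1\le b\le N$. On input $y$, the {\em erasure test} draws $\rho$ and a uniform $b$-element set $B\subseteq D$. It runs $L$ on $f^y|_{X_n\setminus B}$ and accepts if the output agrees with $y$ on $B$.
\end{definition}

Given $D$, the test takes time $\poly(2^n,s)$. It never runs a teacher.

\begin{lemma}\label{lem:erasure}
The erasure test accepts a uniform $y$ with probability $2^{-b}$. If $y$ is drawn from a distribution with $\Pr_{y,\rho}[\TD_L(f^y)\le t]\ge\gamma$, and $t+b\le N$, the test accepts with probability at least
\begin{equation}\label{eq:accept}
\gamma\Bigl(1-\frac{t+b}{N}\Bigr)^{b}.
\end{equation}
In particular, if $\gamma\ge2/3$, $t\le N/4$ and $N\ge60$, the test with $b=3$ distinguishes the two distributions with advantage greater than $1/10$.
\end{lemma}
\begin{proof}
For uniform $y$, and given $B$, the labels on $B$ are uniform and independent of everything the learner sees. This proves the first claim.

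For the second, fix $y$ and $\rho$ for which there is a teaching set $T$ with $|T|\le t$. The set $B$ is independent of $y$ and $\rho$. Drawing its points one at a time gives
\[
\Pr[B\cap T=\emptyset]\ \ge\ \prod_{i=0}^{b-1}\frac{N-t-i}{N-i}\ \ge\ \Bigl(1-\frac{t+b}{N}\Bigr)^b .
\]
In that event $T\subseteq X_n\setminus B$, so the learner outputs $f^y$ and the test accepts. The last claim follows from $\frac23(0.7)^3-\frac18>\frac1{10}$. \qed
\end{proof}

For $n\le\lambda$, put $F_{z,n}(x)=F_z(x0^{\lambda-n})$, where $F_z$ is the family in (F1). These concepts have efficiently constructible circuits of size at most $s(\lambda)$, for a fixed increasing polynomial $s$.

\begin{theorem}\label{th:circuits}
Suppose that one-way functions exist. Let $L$ be an efficient learner, let $d\ge1$ and $0<\eta<1/2$ be constants, and put $n=\lceil d\log\lambda\rceil$. With size bound $s(\lambda)$, the probability
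\[
\Pr_{z,\rho}\Bigl[\TD_L(F_{z,n})\le\bigl(\tfrac12-\eta\bigr)2^n\Bigr]
\]
is negligible in $\lambda$. Consequently, Boolean circuits are not efficiently teachable.
\end{theorem}
\begin{proof}
Suppose that the probability is at least $\lambda^{-a}$ for a constant $a$ and infinitely many $\lambda$. Take $D=X_n$, so that $\lambda\le N\le2\lambda^d$, and take
\[
b=\bigl\lceil\log_{1+\eta}(2\lambda^a)\bigr\rceil=O(\log\lambda).
\]
A distinguisher reads the $N$ values of its oracle at the points $x0^{\lambda-n}$ and applies the erasure test. This takes time $\poly(\lambda)$.

For large $\lambda$ we have $b\le\eta N/2$. By (\ref{eq:accept}), for infinitely many $\lambda$ the oracle $F_z$ is accepted with probability at least
\[
\lambda^{-a}\Bigl(\frac{1+\eta}{2}\Bigr)^b\ \ge\ 2\cdot2^{-b}.
\]
A random function is accepted with probability $2^{-b}$. The advantage is at least $2^{-b}=\lambda^{-O(1)}$, which contradicts (F1).

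Finally, given any polynomial $p$, choose $d$ so that $p(s(\lambda))\le\lambda^d/4$ for all large $\lambda$. The case $\eta=1/4$ shows that $L$ and $p$ do not satisfy Definition \ref{def:teach}. \qed
\end{proof}

Since $d$ is arbitrary, the circuits can have size $2^{\varepsilon n}$ for any fixed $\varepsilon>0$. The constant $1/2$ is optimal by Proposition \ref{prop:half}. The theorem also holds for a learner with private coins that only succeeds with probability $2/3$ on each sample. This multiplies (\ref{eq:accept}) by $2/3$, which a larger $b$ absorbs. It holds for non-uniform learners too, if the one-way function is secure against circuits.

The same argument gives an unconditional partial converse to the theorem that query learning implies teaching.

\begin{corollary}
If circuits are efficiently teachable to a deterministic learner, then a randomised algorithm with membership queries learns circuits of size $s$ to error $\alpha$ under the uniform distribution in time $\poly(s,1/\alpha)$.
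\end{corollary}
\begin{proof}
Carmosino et al.\ \cite{CIKK} derive this conclusion from any {\em natural property} \cite{RR} of the following kind. It is decidable from the truth table in time $2^{O(n)}$ and, for some $\varepsilon>0$ and all large $n$, it holds for at least a fifth of all functions and for none of circuit size at most $2^{\varepsilon n}$.

Choose $\varepsilon$ so that $s=\lfloor2^{\varepsilon n}\rfloor$ satisfies $p(s)\le2^n/4$ for large $n$. Let $e(f)$ count the points $x$ at which the learner errs when given $f|_{X_n\setminus\{x\}}$. This number is computable in time $2^{O(n)}$. Every such point belongs to every teaching set, so $e(f)\le2^n/4$ when $f$ has size at most $s$. For a random function, $e(f)$ lies in $[0,2^n]$ and has mean $2^{n-1}$. Hence it exceeds $2^n/4$ with probability at least $1/3$, and $e(f)>2^n/4$ is the required property. \qed
\end{proof}

\section{Shallow concepts}

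Lemma \ref{lem:erasure} needs pseudorandom labels only on a set $D$ that is much larger than the representation of the concept. The set can be a tiny part of $X_n$. We use this freedom to move most of the computation into the examples, so that the concept only has to check it. Local generators were used for hardness of learning in \cite{AR,DV}. Here we also need the entire domain to have polynomial size and the relevant examples to be recognisable by a small formula.

\subsection{Local generators and traces}

A {\em local generator} is a family of maps $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$, pseudorandom against polynomial-size circuits, in which each output bit depends on at most a constant number $k$ of input bits. Output length $\lambda^{1+\varepsilon}$ would suffice, since a constant number of compositions then reaches $\lambda^2$. The existence of such generators is a standard assumption \cite{IKOS,JLS}, with candidates based on \cite{Goldreich}.

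Let $\lambda$ be a power of two, and identify $[\lambda]=\{1,\dots,\lambda\}$ with the strings of length $\log\lambda$. Cut $G(z)$ into blocks $G_i(z)\in\{0,1\}^\lambda$, for $i\in[\lambda]$. For suitable predicates $P_{i,a}$ and positions $\Gamma_1(i,a),\dots,\Gamma_k(i,a)$,
\begin{equation}\label{eq:local}
G_i(z)_a=P_{i,a}\bigl(z_{\Gamma_1(i,a)},\dots,z_{\Gamma_k(i,a)}\bigr).
\end{equation}
Fix a constant $d\geq1$. The $\lambda^{d+1}$ bits
\begin{equation}\label{eq:ggm}
\bigl(G_{i_0}\circ G_{i_1}\circ\dots\circ G_{i_{d-1}}(z)\bigr)_a,
\qquad i_0,\dots,i_{d-1},a\in[\lambda],
\end{equation}
are jointly pseudorandom for uniform $z$. Indeed, they come from $1+\lambda+\dots+\lambda^{d-1}$ applications of $G$ arranged in a tree. As in \cite{GGM}, we replace the outputs of these applications by uniform strings one at a time, starting at the root. There are polynomially many steps, and each changes the acceptance probability of a polynomial-size circuit negligibly.

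Now take the complete $k$-ary tree of depth $d$, with root $o$, and write $v1,\dots,vk$ for the children of a node $v$.

\begin{definition}
A {\em trace} $x$ consists of indices $i_0,\dots,i_{d-1}\in[\lambda]$, an address $a_v\in[\lambda]$ for every node $v$, and the truth table of a predicate $\pi_v:\{0,1\}^k\to\{0,1\}$ for every inner node $v$. It is {\em valid} if each inner node $v$, of depth $j$, passes the check
\begin{equation}\label{eq:check}
\pi_v=P_{i_j,a_v}\quad\text{and}\quad a_{vm}=\Gamma_m(i_j,a_v)\ \text{ for } m=1,\dots,k.
\end{equation}
Put $\val(v)=z_{a_v}$ at the leaves and $\val(v)=\pi_v(\val(v1),\dots,\val(vk))$ at the inner nodes. The {\em trace concept} $g_z$ is $1$ on $x$ if and only if $x$ is valid and $\val(o)=1$.
\end{definition}

Traces are exactly the strings of some length $n=\Theta(\log\lambda)$. In this section, hidden constants may depend on $k$ and $d$, so $2^n=\poly(\lambda)$.

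\begin{lemma}\label{lem:trace}
The set $D$ of valid traces does not depend on $z$ and has $\lambda^{d+1}$ elements. The labels of $g_z$ on $D$ are pseudorandom, and $g_z$ is $0$ outside $D$.
\end{lemma}
\begin{proof}
By (\ref{eq:check}), each choice of $i_0,\dots,i_{d-1},a_o$ extends to exactly one valid trace, independently of $z$. In this trace, a node $v$ of depth $j$ satisfies
\[
\val(v)=\bigl(G_{i_j}\circ\dots\circ G_{i_{d-1}}(z)\bigr)_{a_v}.
\]
This holds by definition for $j=d$, and follows for smaller $j$ by induction from (\ref{eq:local}) and (\ref{eq:check}). So the labels on $D$ are the bits (\ref{eq:ggm}). \qed
\end{proof}

\subsection{Depth three, networks and decision diagrams}

The number of valid traces is an arbitrarily large power of $\lambda$. We now represent $g_z$ in size $\lambda^4$, whatever $d$ is. Recall that an {\em ordered binary decision diagram} (OBDD) is a branching program that reads each variable at most once, in a fixed order.

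\begin{theorem}\label{th:shallow}
Suppose that local generators exist, and let $q(n)\to\infty$ arbitrarily slowly. None of the following classes is efficiently teachable:
\begin{enumerate}
\item disjunctions of at most $q(n)$ CNF formulas, and hence depth-three circuits;
\item ReLU networks on $X_n$ with two hidden layers, the second of width at most $q(n)$;
\item conjunctions of two OBDDs, even if the learner is told both variable orders.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta(x)\in\{0,1\}^K$ list the bits of all the predicates $\pi_v$ and the bits $z_{a_v}$ at all the leaves. Its length $K$ is constant, and it determines $\val(o)$.

\textbf{Depth three.} Fix a pattern $\beta$. We express ``$x$ is valid and $\beta(x)=\beta$'' as a CNF. For each inner node $v$ of depth $j$, each pair $(i,a)$ and each bit prescribed by (\ref{eq:check}), one clause says that $(i_j,a_v)\ne(i,a)$ or that this bit is correct. Unit clauses fix the predicates as $\beta$ requires. For each leaf $v$, and each $a$ such that $z_a$ differs from the bit that $\beta$ gives to $v$, one clause says that $a_v\ne a$.

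This makes $O(\lambda^2\log\lambda)$ clauses with $O(\log\lambda)$ literals each. The concept $g_z$ is the disjunction of these CNFs over the patterns that give $\val(o)=1$. There are at most $2^K$ of them, and $2^K\le q(n)$ for large $\lambda$.

\textbf{Networks.} Literals are affine functions of the input. On $X_n$, a CNF with clauses $C$ equals
\[
\relu\Bigl(1-\sum_C\relu\bigl(1-\sum_{u\in C}u\bigr)\Bigr),
\qquad \relu(t)=\max\{t,0\}.
\]
The CNFs above are mutually exclusive, so $g_z$ is their sum.

\textbf{Diagrams.} Let $g'$ say that all checks at even depths pass and that $\val(o)=1$. Let $g''$ say that all checks at odd depths pass. Then $g_z=g'\wedge g''$.

The checks at depth $j$ involve only $i_j$, the predicates at depth $j$, and the addresses at depths $j$ and $j+1$. Distinct depths of equal parity therefore involve disjoint variables. For each depth $j$ of the relevant parity, the diagram reads $i_j$ and then, for each $v$ of that depth, the blocks $a_v,\pi_v,a_{v1},\dots,a_{vk}$. It reads the remaining blocks at the end, one after another. It only needs to remember the current $i_j$ and $a_v$, the block being read, the part of $\beta(x)$ seen so far, and whether a check has failed. Both diagrams thus have width $O(\lambda^3)$ and size $O(\lambda^3\log\lambda)$. Their orders do not depend on $z$.

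\textbf{Hardness.} In all three cases the size is at most $s=\lambda^4$ for large $\lambda$. Suppose that $L$ and $p$ satisfy Definition \ref{def:teach} for one of the classes. Choose $d$ so that $p(\lambda^4)\le\lambda^{d+1}/4$ for large $\lambda$. By Lemma \ref{lem:erasure}, the erasure test distinguishes the labels of $g_z$ on $D$ from uniform bits with advantage greater than $1/10$. With $D$ and the two orders built in, the test is a circuit of size $\poly(2^n,s)=\poly(\lambda)$. This contradicts Lemma \ref{lem:trace}. \qed
\end{proof}

So far the number of variables has been logarithmic in the size. Under subexponential security, the two can be polynomially related.

\begin{corollary}\label{cor:subexp}
Suppose that the family in (F1), respectively the local generator, has negligible distinguishing advantage against circuits of size $2^{\lambda^\alpha}$, for some $0<\alpha\leq1$. Then there is a constant $c$ such that circuits, respectively the classes in Theorem \ref{th:shallow}, are not efficiently teachable even when restricted to size $n^c$.
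\end{corollary}
\begin{proof}
Add variables until $n=\lfloor\lambda^{\alpha/2}\rfloor$, and let the concept be $0$ unless all the new variables are $0$. For large $\lambda$, its size is bounded by a fixed power of $\lambda$, and hence by $n^c$ with $c$ independent of $d$. The set of pseudorandomly labelled points keeps its cardinality. Apply Lemma \ref{lem:erasure} with $b=3$ as before. The test, and the hybrid argument for (\ref{eq:ggm}), now need circuits of size $2^{O(n)}$, which is less than $2^{\lambda^\alpha}$ for large $\lambda$. \qed
\end{proof}

Part 3 of Theorem \ref{th:shallow} also shows that a {\em curriculum} can save a superpolynomial number of examples. Let the learner keep the concepts of earlier lessons in a library, as in \cite{RS,GH}. An OBDD with a known order is learnable in deterministic polynomial time from membership and equivalence queries \cite{GG}, so it is efficiently teachable \cite{GM}. We can thus teach $g'$ and $g''$ in two lessons of polynomial size. In a third lesson the learner outputs any consistent Boolean combination of the two. Four examples suffice, one for each value that the pair $(g',g'')$ takes.

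\section{Efficient teaching: Withheld examples and inversion}

Our lower bounds use samples that cover almost the whole domain. We now show that this is unavoidable.

\begin{definition}
Let $1/\delta\ge2$ be an integer, given to the learner in unary. A set $T$ is a {\em $\delta$-teaching set} for $f$ if the learner's output on $f|_S$ computes $f$ whenever $T\subseteq S\subseteq X_n$ and $|S|\le(1-\delta)2^n$.
\end{definition}

The construction has two parts. First, the teacher sends circuit descriptions, which the learner recovers along with any that the adversary has inserted. Second, the learner uses the resulting list in a way that the inserted descriptions cannot affect.

\subsection{Sending descriptions: Prefix hashing}

A description may be much longer than an example. We send it through a random tree code, decoded one bit at a time as in sequential decoding \cite{WR}.

\begin{lemma}\label{lem:code}
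Using $\rho$, one can assign to each $c\in\{0,1\}^\ell$ a set $E(c)\subseteq X_n$ of at most $3(n+1)\ell/\delta$ points, and define a decoder that maps $S\subseteq X_n$ to a list of descriptions in time $\poly(\ell,|S|,1/\delta)$, such that the following holds with probability at least $0.99$. For every $S$ with $|S|\le(1-\delta)2^n$, the list contains every $c$ with $E(c)\subseteq S$.
\end{lemma}
\begin{proof}
Put $r=3/\delta$ and $t_j=(n+5)2^j$, for $j=0,\dots,n$. Let $H_j$ map the non-empty strings of length at most $\ell$ to $r$-tuples of points of $X_n$, with uniform and $t_j$-wise independent values. A random polynomial of degree less than $t_j$ over a large enough binary field, with its values truncated to $nr$ bits, gives such a map. It can be evaluated in time $\poly(\ell,r,t_j)$. Let $E(c)$ contain all the points of $H_j(u)$, for every $j$ and every non-empty prefix $u$ of $c$.

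Given $S$, the decoder takes the least $j\geq 0$ with $|S|\le2^j$. It calls a non-empty string {\em live} if $H_j(u)$ lies entirely in $S$ for each of its non-empty prefixes $u$. It finds the live strings by breadth-first search and lists those of length $\ell$. If it finds $t_j$ live strings, it stops with an empty list. This meets the time bound. When $E(c)\subseteq S$ the string $c$ is live, so it remains to bound the probability that some permitted $S$ makes the decoder stop early.

In that event there is a prefix-closed set of exactly $t_j$ non-empty live strings. Such sets correspond to binary trees with $t_j+1$ nodes, so there are at most $4^{t_j}$ of them. For a fixed such set and a fixed $S$, all its strings are live with probability at most
\[
(1-\delta)^{rt_j}\le e^{-3t_j}\le16^{-t_j}.
\]
There are at most $2^{(n+1)2^j}$ sets $S$ with $|S|\le2^j$. The total failure probability is therefore at most
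\[
\sum_{j=0}^n2^{(n+1)2^j}\,4^{-t_j}=\sum_{j=0}^n2^{-(n+9)2^j}<0.01 .
\]
This proves the lemma. \qed
\end{proof}

\subsection{Choosing among descriptions: The voting algorithm}

The list may contain many inequivalent circuits that all agree with the sample. The learner takes a majority vote among a few of them. This follows the exact learner with an NP oracle of Bshouty et al.\ \cite{BCGKT}, with random weights in place of sampling. The teacher supplies the answers to the oracle searches. As in the simulation of $\mathrm{P}^{\mathrm{NP}}$ by symmetric alternation \cite{RuS}, the adversary cannot improve on an optimal answer.

Put $R=32\ell^2$ and $M=32\bigl((n+1)R+7\bigr)$. From a separate part of $\rho$, draw independent uniform vectors $\omega_1,\dots,\omega_M\in\{1,\dots,8\ell\}^\ell$. We may assume that $\ell$ is a power of two. Let $\prec_i$ order the descriptions $c$ by their weight $\langle\omega_i,c\rangle$, breaking ties lexicographically.

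\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}\small
\textbf{Algorithm:} Vote\\
\textbf{Input:} a list $W\subseteq\{0,1\}^\ell$ and a sample $f|_S$
\begin{enumerate}
\item Set $Q=\emptyset$.
\item \textbf{Repeat} at most $R+1$ times:
\begin{enumerate}
\item For each $i\le M$, let $c_i$ be the $\prec_i$-first $c\in W$ such that $f_c$ agrees with $f$ on $Q$. If there is none, go to step 3.
\item Let $h$ be the majority of $f_{c_1},\dots,f_{c_M}$, with ties resolved to $1$.
\item \textbf{If} $h$ agrees with $f$ on $S$, \textbf{return} $h$.
\item Add to $Q$ the first $x\in S$ with $h(x)\ne f(x)$.
\end{enumerate}
\item \textbf{Return} the constant $0$.
\end{enumerate}
\end{minipage}}
\medskip

The {\em ideal run} is the run with $W=\{0,1\}^\ell$ and $S=X_n$. Only the teacher has to compute it.

\begin{lemma}\label{lem:vote}
Let $f$ have a circuit of size at most $s$. With probability at least $0.99$, the ideal run returns a circuit for $f$ in step 2(c).
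\end{lemma}
\begin{proof}
Let $V(Q)$ be the set of descriptions that agree with $f$ on $Q$. It is never empty. The isolation lemma \cite{MVV} states that a non-empty subset of $\{0,1\}^\ell$ has a unique element of minimum weight with probability at least $1-\ell/w$, if the coordinates have independent uniform weights in $\{1,\dots,w\}$. Thus each $\omega_i$ has a unique minimiser on a fixed $V(Q)$ with probability at least $7/8$.

By Hoeffding's inequality, fewer than $3M/4$ of the vectors have this property with probability at most $e^{-M/32}$. There are at most $2^{(n+1)R}$ sets $Q$ with $|Q|\le R$. So, except with probability $2^{-7}$, at least $3M/4$ vectors have a unique minimiser for each of these sets. Assume this, and define
\[
\Psi(Q)=\sum_{i=1}^M\ \min_{c\in V(Q)}\langle\omega_i,c\rangle,
\qquad 0\le\Psi(Q)\le8\ell^2M .
\]
When a point $x$ is added to $Q$, at least $M/2$ of the $c_i$ are wrong at $x$. At least $M/4$ of these were unique minimisers. The corresponding minima increase by at least $1$, and no minimum decreases. Hence $\Psi$ increases by at least $M/4$. Since $(R+1)M/4>8\ell^2M$, this cannot happen $R+1$ times. The run therefore returns in step 2(c), where $h=f$ because $S=X_n$. \qed
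\end{proof}

\begin{theorem}\label{th:delta}
There is a learner running in time $\poly(s,|S|,1/\delta)$ such that every circuit of size at most $s$ has, with probability at least $0.98$ over $\rho$, a $\delta$-teaching set of cardinality $O(n^2\ell^5/\delta)$. If one-way functions exist, no learner with such a running time achieves cardinality $\poly(s)/\delta^{\alpha}$ with probability $2/3$ for a constant $\alpha<1$.
\end{theorem}
\begin{proof}
The learner decodes $S$ into a list $W$ and runs Vote. Assume that the conclusions of Lemmas \ref{lem:code} and \ref{lem:vote} hold. Let $T$ consist of the final set $Q$ of the ideal run, together with $E(c)$ for every $c$ selected in step 2(a) of that run. Then
\[
|T|\le R+(R+1)M\cdot3(n+1)\ell/\delta=O(n^2\ell^5/\delta).
\]

Let $T\subseteq S$ and $|S|\le(1-\delta)2^n$. We show by induction that the learner reproduces the ideal run. Suppose that both runs start a round with the same $Q$. Each $c_i$ of the ideal run belongs to $W$, by Lemma \ref{lem:code}. It is $\prec_i$-first in $V(Q)$, and so also in $W\cap V(Q)$. Both runs therefore form the same $h$. If $h=f$, both return it. Otherwise, the first error of $h$ in $X_n$ belongs to $T$, so it is also the first error in $S$. Both runs add this point to $Q$.

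For the lower bound, take the concepts $F_{z,n}$ of Theorem \ref{th:circuits} and $\delta=4/2^n$. If $d$ is large enough, the proposed cardinality is at most $1/(4\delta)$ for all large $\lambda$. The erasure test with $D=X_n$ and $b=4$ uses samples of exactly $(1-\delta)2^n$ points. Its set $B$ meets a given $T$ with probability at most $\delta|T|\le1/4$. So it accepts $F_{z,n}$ with probability at least $\frac23\cdot\frac34=\frac12$, and a random function with probability $1/16$. This contradicts (F1). \qed
\end{proof}

Returning to unrestricted adversaries, we find that time polynomial in the truth table is as good as time polynomial in the sample.

\begin{corollary}\label{cor:speed}
For every learner $L_0$ running in time $\poly(2^n,s)$ there is an efficient learner $L$ with the following property. For every $f$ of circuit size at most $s$, and every value of the random bits of $L_0$,
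\[
\TD_L(f)\le\TD_{L_0}(f)+O(n^2\ell^5)
\]
with probability at least $0.98$ over the remaining bits.
\end{corollary}
\begin{proof}
If $|S|\le2^{n-1}$, run the learner of Theorem \ref{th:delta} with $\delta=1/2$. Otherwise run $L_0$, which now takes time $\poly(s,|S|)$. The teacher uses the union of the two sets. \qed
\end{proof}

This explains two restrictions in our lower bounds. First, the examples must be shorter than the descriptions. If we add $\ell$ irrelevant variables to a circuit, the halving algorithm over the original descriptions runs in time $2^{O(n)}$, and the padded class becomes efficiently teachable. Second, $q(n)$ cannot be bounded in part 1 of Theorem \ref{th:shallow}. A disjunction of $q$ CNFs is a CNF with at most $s^q$ clauses. Winnow \cite{Littlestone}, run over all $3^n$ clauses, predicts it with $O(s^qn)$ mistakes in time $2^{O(n)}$.

\subsection{Hardness on average: A characterisation}

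\begin{definition}
A {\em source} is a probabilistic polynomial-time algorithm that, on input $(1^n,1^s)$ with $n\le s$, outputs a circuit with $n$ inputs and size at most $s$. It is {\em teachable on average} if there are an efficient learner $L$ and a polynomial $p$ such that $\Pr_{f,\rho}[\TD_L(f)\le p(s)]\ge2/3$ for all $n\le s$, where $f$ is drawn from the source.
\end{definition}

Impagliazzo and Levin \cite{IL} showed that learning on average is possible in the absence of one-way functions. Teaching asks for exact identification from every superset of a small sample. We obtain it by applying Occam's razor \cite{BEHW} to nested random subsets of the domain, and then Corollary \ref{cor:speed}.

\begin{theorem}\label{th:equiv}
Infinitely-often one-way functions exist if and only if some source is not teachable on average.
\end{theorem}
\begin{proof}
\textbf{First direction.} Take the family given by (F1) from an infinitely-often one-way function. On input $(1^n,1^s)$, the source finds the largest $\lambda$ with $s(\lambda)\le s$. If there is one and $n\le\lambda$, it outputs a circuit for $F_{z,n}$ with uniform $z$. Otherwise it outputs the first variable.

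Suppose that this source is teachable on average with polynomial $p$. Choose $d$ so that $n=\lceil d\log\lambda\rceil$ satisfies $p(s(\lambda))\le2^n/4$ for large $\lambda$. Lemma \ref{lem:erasure} then gives a polynomial-time distinguisher with advantage greater than $1/10$ for all large $\lambda$, a contradiction.

\textbf{Second direction.} Suppose that infinitely-often one-way functions do not exist, and fix a source. We construct a learner $L_0$ with running time $\poly(2^n,s)$.

Let $\tau$ be a table that assigns an independent uniform $n$-bit string to each point of $X_n$. Let $Y_i$ be the set of points whose string begins with $i$ zeros. Thus $X_n=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_n$.

Using a pairing function and padding, give each triple $(n,s,i)$ with $1\le i\le n\le s$ its own input length $m=\poly(2^n,s)$. We require that the triple can be recovered in polynomial time from $1^m$, and that $m$ bits are enough to hold $\tau$ and the coins $\sigma$ of the source. Define a polynomial-time function $J$ as follows. On an input of such a length $m$, it reads $\tau$ and $\sigma$, obtains the concept $f$ generated with coins $\sigma$, and outputs
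\[
\bigl(1^m,\ \tau,\ f|_{Y_i}\bigr).
\]
On an input of any other length $m$, it outputs only $1^m$. Apply (F2) to $J$. Given $\tau$ and $f|_{Y_i}$, the inverter finds coins for which the source outputs a circuit $g_i$ that agrees with $f$ on $Y_i$. It fails with probability at most $1/(32m)\le1/(32n)$. So all $n$ inversions succeed except with probability $1/32$.

The learner takes $\tau$ and the coins of the inverter from $\rho$. It reads the labels of $Y_n$ from the sample. For $i=n,\dots,1$, it computes $g_i$ from its labels on $Y_i$. It then labels each point of $Y_{i-1}\setminus Y_i$ from the sample if possible, and by $g_i$ otherwise. Finally, it outputs a circuit for the resulting truth table. If a label in $Y_n$ is missing or an inversion fails, it outputs a constant.

Let the circuits $g_i$ be those computed from the true labels, and assume that all inversions succeed. Put
\[
T=Y_n\cup\bigcup_{i=1}^n\{x\in Y_{i-1}:g_i(x)\ne f(x)\}.
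\]
On any sample $f|_S$ with $T\subseteq S$, downward induction on $i$ shows that the learner labels $Y_i$ correctly. Thus $T$ is a teaching set.

It remains to bound $|T|$. Since $|Y_n|$ has mean $1$, it exceeds $32$ with probability at most $1/32$. Put $t=\ell+n+5$, and fix $f$, an index $i$ and a description $c$. Given $Y_{i-1}$, each of its points belongs to $Y_i$ independently with probability $1/2$. So the probability that $f_c$ differs from $f$ on more than $t$ points of $Y_{i-1}$, but on no point of $Y_i$, is at most $2^{-t}$. A union bound over $i$ and $c$ gives $n2^{\ell-t}\le1/32$.

Therefore $\TD_{L_0}(f)\le32+nt$ except with probability $3/32$. Corollary \ref{cor:speed} turns $L_0$ into an efficient learner with teaching sets of polynomial cardinality. The total failure probability is at most $3/32+0.02<1/3$. \qed
\end{proof}

\section{Conclusions and future work}

A teacher with unlimited power does not remove cryptographic hardness once the learner has to tolerate additional correct examples. If one-way functions exist, some small circuits need essentially as many examples as arbitrary truth tables. If local generators exist, efficient teaching already fails at depth three, and for the conjunction of two concepts that are each easy to teach. The obstacle arises only when the sample nearly fills the domain, and on average it exists exactly when infinitely-often one-way functions do.

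Three questions remain. (1) Our characterisation concerns samplable distributions, and we do not know which assumption is equivalent to hardness of teaching in the worst case. (2) The positive results of Section 5 use shared random bits and an unbounded teacher, and we do not know whether either can be avoided. (3) Theorem \ref{th:shallow} needs local generators and two hidden layers. It leaves open whether one-way functions suffice at depth three, and whether networks with one hidden layer can be taught efficiently.

\end{document}
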